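# Depth-First Trading Cycles: A Strategy-proof Mechanism for Housing Markets on Invitation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers housing markets in which agents have strict preferences and join through a tree of invitations. An agent may misreport his preferences or withhold invitations. We give an individually rational and strategy-proof mechanism whose outcome is never blocked by a trading cycle that visits a connected group of agents in depth-first order. This strictly extends stability against parent–child pairs.

The guarantee is maximal in the following sense. Take any other shape of cycle that spans $k$ agents within the subtree of one agent. If there are at least $12k$ potential participants, no deterministic, individually rational and strategy-proof mechanism protects both the depth-first cycles and all copies of that shape.

For trees with one initial agent, we also determine which fixed restrictions of Top Trading Cycle that permit parent–child swaps are strategy-proof. Finally, under independent uniform preferences on a tree with $n$ agents and depth $d$, the expected average rank under our mechanism is $O(d+\log n)$.

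## 1 Introduction

In a housing market, each agent owns one indivisible good and goods are exchanged without money. When the participants are fixed, Top Trading Cycle (TTC) is strategy-proof and selects the core [Shapley and Scarf, 1974; Roth, 1982]. When participants recruit one another, an agent can gain by keeping a competitor out, and some stability has to be given up. The question is how much.

Kawasaki et al. [2021] obtain stability against parent–child pairs on trees. Yang et al. [2022] and Song et al. [2025] study stability against cliques, which on a tree again means such pairs.

Zhang and Tang [2023] propose Top Trading Cycle with Diffusion (TTCD), and state that it is strategy-proof and stable against all coalitions along a path. No mechanism has both properties, as the example behind their own impossibility theorem shows (Example 1). This leaves open which larger groups can be protected.

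We prove the following for deterministic mechanisms on trees.

- **A mechanism.** Depth-First Trading Cycles (DFTC) is individually rational, strategy-proof, and stable against every depth-first cycle (Theorem 3). An agent with $m$ children forms only $m$ pairs with them, but more than $m!$ such cycles once $m\ge2$.
- **A matching impossibility.** No further shape of cycle within one agent's subtree can be protected wherever it occurs, if the population is at least twelve times the size of the shape (Theorem 2). This holds for all individually rational and strategy-proof mechanisms that protect the depth-first cycles.
- **A characterization.** Suppose there is one initial agent, and TTC is run with fixed choice sets that include parents and children. It is strategy-proof exactly when every permitted cycle is connected in the tree (Theorem 1).
- **A performance bound.** Under independent uniform preferences on a tree with $n$ agents and depth $d$, the expected average rank and the expected number of agents who do not trade are both at most $3(d+\log_2 n+1)$ (Theorem 4).

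Section 2 discusses earlier work, and Section 3 gives the model. Section 4 contains the characterization and the impossibility result. Section 5 presents DFTC, Section 6 evaluates it, and Section 7 concludes.

## 2 Literature Review

Shapley and Scarf [1974] introduced the housing market and Gale's TTC algorithm. Roth [1982] established its strategy-proofness. Ma [1994] characterized it by strategy-proofness, individual rationality and efficiency; our impossibility proofs use the list truncations familiar from that literature. Knuth [1996] analyzed TTC under random preferences.

Invitation incentives were studied for auctions by Li et al. [2017]. For exchange, Zheng et al. [2020] and Kawasaki et al. [2021] proved that they conflict with efficiency, and restricted agents to the houses of neighbors and descendants. You et al. [2022] adapted the chain-following algorithm of Abdulkadiroğlu and Sönmez [1999], with agents choosing among ancestors and children. Zhang and Tang [2023, Theorem 2] listed forms of competition that destroy strategy-proofness. For fixed choice sets, our Theorem 1 gives a necessary and sufficient condition.

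The Leave and Share mechanism of Yang et al. [2022] works on general networks. It processes agents on a stack and connects the remaining neighbors of those who have left. We borrow both devices.

Song et al. [2025] proposed executing cycles that are suitably connected in the network. These two papers present clique stability as a boundary, because cliques missing one edge cannot be protected. In their counterexample, two agents trade across a third who stays idle. It therefore does not exclude connected cycles in which every member trades, which are the cycles we protect.

## 3 Model and Preliminaries

There are an organizer $o$ and a set $N$ of $n$ potential participants. Agent $i$ owns house $h_i$. A *market* consists of a tree $T$ rooted at $o$, whose other vertices are the *present* agents, and a strict ranking of all houses for each present agent. The children of $o$ are the *initial* agents. We write $T_i$ for $i$ together with his descendants.

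A *mechanism* deterministically maps each market to an allocation of the present houses to the present agents. An agent *trades* if he receives a house other than his own. If he withholds the invitation to a child $j$, all of $T_j$ becomes absent.

The notation $i:[j,k]$ means $h_j\succ_i h_k\succ_i h_i$, with all other houses below $h_i$. We say that $i$ *accepts* the listed houses. Lists of other lengths are read in the same way.

### 3.1 Properties

**Definition 1.** A mechanism is *individually rational* (IR) if nobody ever receives a house he ranks below his own. It is *strategy-proof* (SP) if no agent, in any market, obtains a better house by changing his ranking, withholding invitations, or both.

A *cycle* $(c_1,\dots,c_k)$ is a cyclic sequence of distinct agents. It is *executed* if every member receives his successor's house. It is *connected* if its members induce a connected subgraph of $T$.

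**Definition 2.** A cycle *blocks* an allocation if every member weakly prefers his successor's house to his assignment, and some member strictly prefers it. A mechanism *protects* a cycle in $T$ if that cycle blocks its outcome at no preference profile.

For an IR mechanism, protecting all parent–child swaps is the strict core for neighbors of Kawasaki et al. [2021]. The core for paths of Zhang and Tang [2023] requires protecting every cycle whose members lie on one path from $o$.

**Example 1.** Take $o\to1\to2\to3$ with $1:[3,2]$, $2:[1]$ and $3:[1]$. The core for paths forces the swap $(1,3)$. If agent 2 withholds agent 3, it forces $(1,2)$, and agent 2 gains. Thus the core for paths is incompatible with SP.

**Definition 3 (Depth-first cycle).** Take a connected subgraph of $T$ and order the children of each vertex arbitrarily. List its vertices in preorder, so that each vertex is followed by the subtrees of its children, one after another. Delete $o$ if it occurs. The resulting cycle is *depth-first*.

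**Example 2.** Let $a$ have children $b,c$, and let $b$ have a child $s$. The cycles $(a,b)$, $(a,b,c)$, $(a,c,b)$ and $(a,b,s,c)$ are depth-first. The cycles $(b,c)$, $(a,s,b)$ and $(a,b,c,s)$ are not. Every cycle of initial agents is depth-first.

Our negative results need only a weaker requirement than protection.

**Definition 4.** A mechanism *carries out* a cycle in $T$ if it executes the cycle whenever each member accepts his successor's house and no other present house. The rankings of non-members are arbitrary.

At such a profile, an IR allocation either executes the cycle or leaves all its members at home. So an IR mechanism carries out every cycle it protects. This remains true if blocking requires all members to gain strictly.

## 4 Existing Mechanisms and Impossibility Results

### 4.1 Top Trading Cycle with Restricted Choices

In TTC, each agent points to the owner of his favorite remaining house. A cycle is executed and removed, and the step is repeated. We use the standard fact that the order in which cycles are removed does not matter.

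Let $D$ be a digraph on the agents that contains all loops. In $\mathrm{TTC}_D$, agents may point only along arcs of $D$. The modified TTC of Kawasaki et al. [2021], in which agents point to parents and descendants, has this form.

The *branches* at an agent $v$ are the components that remain after deleting $v$ and $o$ from $T$.

**Theorem 1.** *Let $T$ have one initial agent, and let $D$ contain all loops and both directions of every parent–child edge between agents. Consider the markets on $T$ and on the trees obtained from it by withholding invitations. The following are equivalent.*

1. *$\mathrm{TTC}_D$ is SP.*
2. *Some IR and SP mechanism carries out every cycle of $D$ whose members are present.*
3. *Every cycle of $D$ is connected.*
4. *The branches at each agent can be ordered so that all arcs of $D$ between different branches go forward.*

The proofs for this section are in the Appendix.

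In Example 2, a digraph containing $(a,b,c)$ and $(a,c,b)$ also contains the disconnected cycle $(b,c)$. Hence no strategy-proof $\mathrm{TTC}_D$ protects all depth-first cycles.

### 4.2 Impossibility Results

A *shape* $(Q,C)$ is a rooted tree $Q$ with a cycle $C$ on some of its vertices, such that no smaller connected subgraph of $Q$ contains all members of $C$. A *copy* of it in $T$ is the image of $C$ under an injection of $Q$ into the present agents that preserves the parent–child relation. Every cycle within one agent's subtree is a copy of some shape.

**Theorem 2.** *Let $(Q,C)$ be a shape in which $C$ is not depth-first, and let $n\ge12|Q|$. No IR and SP mechanism carries out, in every tree, all depth-first cycles and all copies of $(Q,C)$.*

This is maximality under inclusion, and it does not exclude incomparable guarantees. For instance, modified TTC protects $(a,s,b)$ in Example 2, but not $(a,b,s)$ or $(a,b,c)$.

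## 5 Depth-First Trading Cycles

Our mechanism lets an agent request the house of anyone invited by him or by one of his ancestors. By Theorem 1, these choice sets are too large for TTC. We therefore refuse a request at the moment it would close a cycle that leaves out a common inviter.

**Definition 5 (DFTC).** The mechanism runs in rounds. At the start of a round, the remaining agents form a forest. Its *roots* are the agents whose parent is $o$ or has left. During the round, "root" and "ancestor" refer to this forest.

Push the root of smallest index onto an empty stack. While the stack is nonempty, its top agent $u$ *requests* the next house $h_w$ in his ranking, starting from his favorite. Apply the first rule that fits.

1. If $w$ is absent or has left, the request fails.
2. If $w$ is not a root, a child of $u$, or a child of an ancestor of $u$, the request fails.
3. If $w$ is not on the stack, push $w$.
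4. If $w$ is a root, an ancestor of $u$, or $u$ himself, execute the cycle formed by the stack from $w$ up to $u$. Its members leave the stack and the market.
5. Otherwise the request fails.

A request that pushes $w$ also counts as failed if $w$ later leaves without $u$. When the stack empties, a new round begins, until no agents remain.

There are at most $n^2$ requests. By induction, an agent on the stack has all his ancestors below him. Every pushed agent leaves in the same round, at the latest when he requests his own house.

**Example 3.** Let $o$ invite 1, let 1 invite 2, 3 and 4, let 2 invite 5, and let 3 invite 6. The lists are
$$1:[2],\quad 2:[5],\quad 3:[2,1],\quad 4:[6],\quad 5:[3,1],\quad 6:[4].$$

- The stack grows to $1,2,5,3$.
- Agent 3's request for $h_2$ fails by rule 5. If it were granted, agent 1 would stay at home and would gain by withholding 3.
- Agent 3 requests $h_1$, and $(1,2,5,3)$ is executed.
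- In the second round, 4 and 6 are roots and swap.

All six agents trade. Under modified TTC, none does.

### 5.1 Properties of DFTC

**Theorem 3.** *On trees, DFTC is IR and SP, and it protects every depth-first cycle.*

IR holds because nobody moves past his own house. The next two lemmas prove the rest.

**Lemma 1.** *DFTC is strategy-proof.*

*Proof.* Fix an agent $i$ and the reports of the others. No descendant of $i$ is pushed before $i$, and until then all requests for their houses fail. So the run up to the push of $i$ does not depend on his report.

At that moment, let $S$ be the stack, including $i$. Let $W$ be the set of present, unpushed agents who are roots, children of $i$, or children of ancestors of $i$. The subtrees $T_w$ for $w\in W$ are disjoint and untouched. Until $i$ leaves, every newly pushed agent lies in one of them, and $T_w$ can be entered only at $w$.

We show that $i$ receives his favorite house from a menu that is independent of his ranking, and that withholding invitations can only shrink this menu.

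*Each subtree acts as one agent.* For $w\in W$, simulate the mechanism from the push of $w$ until $w$ leaves, letting all requests for houses outside $T_w$ fail. Let $L(w)$ list, in order, the outside requests that are not excluded by rule 2, followed by $h_w$.

In the real run, once $w$ is pushed, the agents of $T_w$ follow this simulation for as long as their outside requests fail. An outside request that succeeds produces a cycle containing $w$. Thus $T_w$ behaves like a single agent with list $L(w)$. This list is independent of $i$'s report, except that houses of withheld children may be deleted from it.

*Roots.* If $w\in W$ is a root, then $L(w)$ contains only houses of roots. Run TTC on the roots in $W$ with these lists. Ignore departed houses, and treat the roots in $S$ as agents who stay and point nowhere. Call a root in $W$ *dead* if it is removed in a cycle, and *live* otherwise. When no cycle is left, the pointers from every live root lead to $S$.

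After a root in $W$ is pushed, DFTC runs this same TTC by following pointers. Since the order of removal is immaterial, a request for a dead root's house always fails. A request for a live root's house always leads to a cycle that closes in $S$, and so contains $i$.

*Non-roots.* Form a digraph on the non-roots in $W$, with an arc $w\to v$ when $h_v$ occurs in $L(w)$. Call $w$ a *goal* if $L(w)$ contains the house of a live root, a root in $S$, or an ancestor of $w$.

Requests for these three kinds of houses produce a cycle containing $i$. Every other outside request either fails or pushes an unvisited vertex of the digraph. In particular, a request for a visited vertex fails by rule 1 or rule 5. So DFTC performs a depth-first search, which succeeds exactly when it visits a goal.

After any number of failed searches, the visited set contains no goal and is closed under outgoing arcs. Hence $i$'s request for $h_w$ succeeds exactly when a goal is reachable from $w$, whatever he requested earlier.

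*The menu.* Agent $i$ therefore receives his favorite among the houses of

- himself, his ancestors, and the roots in $S$;
- the live roots;
- the non-roots in $W$ from which a goal is reachable.

This menu does not depend on his ranking. Withholding children leaves the first two parts unchanged. It deletes vertices from the digraph and creates no arcs or goals, so it cannot enlarge the third part. ∎

**Lemma 2.** *No depth-first cycle blocks the outcome of DFTC.*

*Proof.* Let $C=(c_1,\dots,c_k)$ be depth-first, and suppose that each member weakly prefers his successor's house to his assignment. We show that $C$ is executed.

Rotate $C$ so that $c_1$ is the first member pushed, and consider that round. By Definition 3, $c_1$ is an initial agent or an ancestor of all other members. So while $c_1$ is on the stack, a member's request for $h_{c_1}$ closes a cycle.

Definition 3 also shows that rule 2 never stops a member from requesting his successor's house. By our assumption, each member makes that request before leaving.

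Suppose that $c_1,\dots,c_t$ are consecutive on the stack when $c_1$'s cycle closes. This holds for $t=1$. Let $\tau$ be the moment of $c_t$'s last request. No other member is on the stack at $\tau$, since $c_t$ is on top and all agents below $c_1$ were pushed before $c_1$.

Assume that this last request is not for his successor's house. Then his earlier request for that house failed. It follows that $t<k$ and that $c_{t+1}$ has left by $\tau$.

If $t<j<k$ and $c_j$ has left by $\tau$, then he requested $h_{c_{j+1}}$, so $c_{j+1}$ has been pushed. As $c_{j+1}$ is not on the stack at $\tau$, he has left too. Thus $c_k$ has left by $\tau$. But his request for $h_{c_1}$ would have removed $c_1$, a contradiction.

So $c_t$'s last request is for his successor's house. If $t<k$, it pushes $c_{t+1}$ and the induction continues. If $t=k$, it executes $C$. ∎

**Corollary 1.** *Under DFTC, a coalition consisting of an agent and any of his children cannot make all its members strictly better off by reallocating their own houses.*

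*Proof.* The cycle of the reallocation that contains the parent would be depth-first and would block. ∎

## 6 Performance Evaluations

Zhang and Tang [2023] compare mechanisms in simulations, by the number of agents who trade and by the improvement in rank. We bound both quantities for DFTC. The *depth* of a tree is the largest number of agents on a path from $o$. A favorite house has rank 1.

**Theorem 4.** *Fix a tree of depth $d$ containing all $n$ agents, and draw their rankings independently and uniformly. Under DFTC, the expected number of agents who keep their houses and the expected average rank are both at most $3(d+\log_2 n+1)$.*

*Proof.* Reveal the rankings one request at a time, and let $R$ be the number of rounds. A round ends exactly when the house of the bottom agent $\rho$ of the stack is requested.

At any step, the top agent $u$ has not yet requested $h_u$ or $h_\rho$, since either request would have removed him. So these two requests have the same conditional probability, which is at least $1/n$.

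Summing over all steps, the expected number of agents who keep their houses equals $\mathbb E[R]$, and the expected number of requests is at most $n\,\mathbb E[R]$. The number of requests is the sum of the ranks. It remains to bound $\mathbb E[R]$.

Let $v\ne\rho$ be a root at the start of a round. Until $h_v$ or $h_\rho$ is requested in this round, the two are equally likely at each step. Hence $v$ is pushed, and leaves in this round, with conditional probability $1/2$.

Now fix an agent $j$. In each round that $j$ enters, the root of his component leaves with conditional probability at least $1/2$. After $d$ such events, $j$ has left. With $B\sim\mathrm{Bin}(t,1/2)$, a union bound gives
$$\Pr[R>t]\le n\Pr[B\le d-1]\le n\,2^{d-1}\,\mathbb E[2^{-B}]=n\,2^{d-1}(3/4)^t.$$
Therefore $\mathbb E[R]\le\lceil\log_{4/3}(n2^{d-1})\rceil+4\le3(d+\log_2n+1)$. ∎

Under unrestricted TTC, the expected sum of ranks is $(n+1)H_n-n$, where $H_n$ is the $n$th harmonic number [Knuth, 1996]. So on trees of depth $O(\log n)$, the expected average rank under DFTC is within a constant factor of that under TTC.

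If a single initial agent invites everyone else, modified TTC and TTCD let at most two agents trade. Under DFTC, $n-O(\log n)$ trade in expectation. The proof relies on the features borrowed from Leave and Share, and we claim no advantage over that mechanism on these two measures.

## 7 Conclusion

On invitation trees, strategy-proofness and individual rationality are compatible with stability against all depth-first cycles. Given enough potential participants, no other shape within an agent's subtree can be added to this guarantee.

Our results do not classify the other maximal families of cycles. They also leave open which further cycles can be protected across the subtrees of different initial agents, and what is possible on general networks.

## Appendix

We repeatedly use the following immediate consequence of SP.

**(S)** Suppose an agent receives $h$, and then switches to a list that accepts $h$ while inviting at least the same children. Then he receives $h$ or a house above $h$ on the new list.

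### A.1 Proof of Theorem 1

**Lemma 3.** *Let $C$ be a disconnected cycle within one agent's subtree of $T$. No IR and SP mechanism carries out $C$ in $T$ and also all parent–child swaps in $T$ and in the trees obtained from it by withholding invitations.*

*Proof.* We first find a path $u_0,\dots,u_m$ in $T$ such that $m$ is odd, only $u_0$ belongs to $C$, and $u_m$ can remove a member of $C$ by withholding a child, without removing any $u_t$.

If some member has a non-member child with a member below him, take that edge. Otherwise the lowest common ancestor $a$ of the members is not a member. Choose topmost members $u$ and $w$ in the subtrees of different children of $a$.

- If one of them is a child of $a$, take the edge from him to $a$.
- If not, take the path from $u$ to $a$, and extend it one step towards $w$ if its length is even.

Let $u_0$ list his successor in $C$ and then $u_1$. Let the other members list only their successors. Put $u_t:[u_{t-1},u_{t+1}]$ for $0<t<m$, and $u_m:[u_{m-1}]$. All other agents accept nothing.

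For $t<m$, if $u_t$ does not get his first choice, then he swaps with $u_{t+1}$. To see this, let the two list only each other, so that they swap. Restore the list of $u_{t+1}$, who keeps his first choice $h_{u_t}$. Then restore the list of $u_t$, who still trades by (S). The only acceptable cycle in which he gets $h_{u_{t+1}}$ is the swap.

In $T$, the cycle $C$ is executed, by (S) applied to $u_0$. Hence $(u_1,u_2),\dots,(u_{m-2},u_{m-1})$ are executed, and $u_m$ stays at home. If $u_m$ removes a member of $C$, then $(u_0,u_1),\dots,(u_{m-1},u_m)$ are executed instead. So $u_m$ gains. ∎

*Proof of Theorem 1.* The mechanism $\mathrm{TTC}_D$ is IR and carries out the cycles of $D$, so (1) implies (2). Lemma 3 shows that (2) implies (3).

Assume (3), and fix an agent $v$. Run $\mathrm{TTC}_D$, removing cycles that avoid $v$ for as long as possible. This does not involve $v$'s ranking. All remaining pointers then lead to $v$, so he receives his favorite permitted house among those remaining.

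Each removed cycle lies in a single branch at $v$. If $v$ withholds children, the removed cycles in the surviving branches can still be removed in the same order. So no additional house remains for him. This proves (1).

Finally, a disconnected cycle avoids some agent $v$ and meets two branches at $v$, so it violates (4). Conversely, suppose (4) fails at $v$. Then the arcs of $D$ induce a directed cycle on the branches at $v$. Each branch is strongly connected in $D$, so an arc between two branches lies on a cycle of $D$ that avoids $v$. This cycle is disconnected. ∎

### A.2 Proof of Theorem 2

Suppose such a mechanism exists. Parent–child swaps are depth-first, so by Lemma 3 we may assume that $C$ is connected. Then $C$ contains every vertex of $Q$. Place $Q$ in the market with its root invited by $o$.

Call a non-root vertex $b$ of $Q$ *faulty* if some member outside $T_b$ has a proper descendant of $b$ as his successor. If $b$ is not faulty, then $T_b$ is a consecutive block of $C$ that begins with $b$. If no vertex were faulty, $C$ would be a preorder.

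Let $a$ be the parent of a faulty vertex of least depth. Then $a$ is the root of $Q$ or is not faulty. So $C$, read from $a$, lists all of $T_a$ and then a possibly empty sequence $\omega$ of other agents. We read $C$ in this way from now on.

**Hidden entries.** For each agent $v$ in the constructions below, reserve a separate absent agent $z_v$. Every list of $v$ begins with $z_v$, and we omit this entry from the notation. In Case 2, agent $a$ has three further hidden entries, whose houses he cannot obtain in any IR allocation.

A profile is *focused* on a cycle if each member lists only his successor, apart from hidden entries. A cycle that is carried out is executed at every profile focused on it; for the extra entries of $a$, this follows from (S).

**Claim 1.** *Suppose a member $g$ of a cycle $Z$ has a child $v\notin Z$, and some descendant of $v$ belongs to $Z$. Then $Z$ is not executed at any profile focused on it.*

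*Proof.* Suppose it is. Let $g$ also invite $z_v$, who accepts only $h_g$. Give $g$ the list $[g^+,v]$, where $g^+$ is his successor in $Z$. By (S), $g$ receives $h_{g^+}$, so $Z$ is executed. Hence $z_v$ stays at home, and $v$ does not get his first choice $h_{z_v}$.

Now let $v$ withhold all his children and accept only $h_{z_v}$. The cycle $(g,v,z_v)$ is depth-first, so $g$ could obtain $h_v$ by reporting $[v]$. By (S), he trades. A member of $Z$ is absent, so $g$ cannot receive $h_{g^+}$. Thus $g$ receives $h_v$, and $v$ receives $h_{z_v}$. This contradicts SP. ∎

#### Case 1: every child of $a$ precedes all his descendants in $C$

There are children $b,b'$ of $a$ and a descendant $w$ of $b$ that occur in the order $b,b',w$. Indeed, a faulty child $p$ of $a$ is followed by an agent $v\notin T_p$ and later by a descendant of $p$. Let $q$ be the child of $a$ with $v\in T_q$. If $q$ follows $p$, take $b=p$ and $b'=q$. Otherwise take $(b,b',w)=(q,p,v)$.

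Write $u^+$ for the successor of $u$ in $C$. Let $Z$ be the cycle that goes from $a$ directly to $b'$ and then follows $C$. It contains $a$ and $w$ but not $b$, so Claim 1 applies to it. Consider the profile
$$a:[b',a^+],\qquad b:[b^+,a],\qquad b':[(b')^+,b,a],$$
in which all other members list only their successors in $C$.

*Agent $b'$ receives his successor's house.* Start from the profile focused on $C$, and change the lists of $a,b,b'$ in this order. After the first change, $a$ trades. If he received $h_{b'}$, truncating his list to $[b']$ would contradict Claim 1. So $C$ is still executed. After the second change, $b$ keeps $h_{b^+}$, so $C$ is still executed. After the third, $b'$ keeps his house by (S).

*Agent $a$ receives $h_{b'}$.* Suppose he withholds $b$ and reports $[b']$. The swap $(a,b')$ is carried out, so $b'$ trades by (S). As $b$ and $w$ are absent, $b'$ must swap with $a$. By SP, $a$ also receives $h_{b'}$ at the displayed profile.

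Hence $Z$ is executed. Every acceptable cycle through $b$ contains $a$ or $b'$, so $b$ stays at home.

Now let $b$ withhold all his children and report $[a]$. With $a:[b']$ and $b':[b]$, the depth-first cycle $(a,b',b)$ is executed. Restoring $a$'s list preserves this. When the list of $b'$ is restored, he cannot get his first listed house because $w$ is absent, so he keeps $h_b$. Thus $b$ receives $h_a$ and gains, a contradiction.

#### Case 2: some child $b$ of $a$ is preceded by one of his descendants

Write $C=(a,\alpha,b,\beta,\omega)$, where the sequence $\alpha$ contains a descendant of $b$.

**The tree.** Keep one copy of $a$ and of the agents in $\omega$. Below $a$, attach three disjoint copies of the part of $Q$ below $a$. This gives three copies of the shape,
$$C_k=(a,\alpha_k,b_k,\beta_k,\omega),\qquad k=1,2,3.$$
Give $a$ two more children, $e$ and $e'$.

For each $c\in\{b_1,b_2,e\}$, reserve a further *dormant* copy $C^c=(a,\alpha^c,c,\beta^c,\omega)$. Here $c$ plays the role of $b$, and all other agents below $a$ are new. The new descendants of $c$ are absent, and the other new agents are present. Including the agents $z_v$, we use at most $12|Q|$ agents.

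Unless stated otherwise, agents other than $a,b_1,b_2,b_3,e,e'$ list only their successors in their copies. The three extra hidden entries of $a$ come right after $z_a$. They are the first agents of the sequences $\alpha^c$. Each $\alpha^c$ contains an absent agent, so $a$ cannot obtain these houses.

**Claim 2.** *Let $c\in\{b_1,b_2,e\}$ and $v\in\{b_1,b_2,b_3,e,e'\}\setminus\{c\}$. The swap $(c,v)$ is not executed at any profile focused on it.*

*Proof.* Suppose it is. Let $c$ bring in the absent part of $C^c$, and let him list $v$ followed by his successor in $C^c$. By (S), he receives $h_v$, so $v$ receives $h_c$.

Agent $a$ could withhold $v$ and accept only the first house of $\alpha^c$. Then $C^c$ would be carried out. By SP, $a$ receives that house without deviating, since everything he ranks above it is unobtainable. So the last agent of $\alpha^c$ also receives $h_c$, a contradiction. ∎

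Call the following cycles *long*:
$$(a,\alpha_k,b_k,e,e')\quad\text{and}\quad(a,\alpha_{k+1},b_{k+1},b_k,e,e')\quad\text{for }k=1,2,$$
$$(a,\alpha_3,b_3,b_2,b_1,\beta_1,\omega).$$

**Claim 3.** *No long cycle is executed at a profile focused on it.*

*Proof.* Suppose a long cycle $Y=(a,\alpha_j,b,c,c',\dots)$ is executed at such a profile, where $b=b_j$. Note that $c\in\{b_1,b_2,e\}$. The cycle contains a descendant of $b$ and no agent of $\beta_j$. By Claim 1, $\alpha_j$ must therefore contain a child $t$ of $b$.

The cycle $X=(a,c',c,b,t)$ is depth-first, and it visits these five agents in the opposite order to $Y$. We vary only their lists. Each will list his $X$-successor, his $Y$-successor, or both.

The acceptable cycles through members of $Y$ are then among $X$, $Y$ and five *loops*. There is one loop for each of the pairs
$$\{a,t\},\quad\{t,b\},\quad\{b,c\},\quad\{c,c'\},\quad\{c',a\}.$$
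It follows $Y$ from the first agent of the pair to the second and returns by an arc of $X$. Call the loops of $\{a,t\}$, $\{b,c\}$ and $\{c,c'\}$ *bad*. By Claims 1 and 2, a bad loop is not executed at a profile focused on it.

In fact, **a bad loop is not executed unless all five agents list both successors.** Suppose one is executed while someone omits his $X$-successor. Let the agent who uses an $X$-arc in the loop truncate his list to that arc. He keeps his house, and $X$ is unavailable, so the loop is still executed. Now $Y$ is unavailable as well. The other agent of the pair can therefore truncate to his $Y$-arc with the same result. This is a focused profile, a contradiction. An omitted $Y$-successor is handled symmetrically.

Let $P$ be the profile in which all five list both successors, with $a,b$ preferring $Y$ and $t,c,c'$ preferring $X$. We reach $P$ in two ways, changing one list at a time.

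*From the profile focused on $Y$.* Change the lists of $t,c,c'$. During these steps, $X$ and the loops of $\{t,b\}$ and $\{c',a\}$ are unavailable, because $a$ and $b$ list only their $Y$-successors. Bad loops are excluded. The agent who changes still trades, so $Y$ remains executed.

Next change $a$'s list. He keeps his $Y$-house, and the loop of $\{a,t\}$ is excluded, so $Y$ remains executed. Finally change $b$'s list. By (S), $b$ receives $h_c$ at $P$.

*From the profile focused on $X$.* Here $X$ is executed. Change the lists of $a$ and $b$. The cycle $Y$ and the loops of $\{t,b\}$ and $\{c',a\}$ are unavailable, because $t$ and $c'$ list only their $X$-successors. Bad loops are excluded, so $X$ remains executed.

Next change the lists of $t$ and $c$. Each keeps his $X$-house, and the only other cycle giving him that house is a bad loop. So $X$ remains executed. Finally change the list of $c'$. By (S), $c'$ receives $h_c$ at $P$.

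Thus both $b$ and $c'$ receive $h_c$ at $P$, which is impossible. ∎

**Forcing a long cycle.** Let $s_k$ be the first agent of $\alpha_k$, and let $w_k$ be the successor of $b_k$ in $C_k$. Fix $e:[e']$ and $e':[a]$. Take the default lists
$$b_1:[w_1],\qquad b_2:[b_1],\qquad b_3:[b_2].$$

We show by induction that, with the default lists and $a:[s_k]$, the mechanism executes
$$Y_k=(a,\alpha_k,b_k,\dots,b_1,\beta_1,\omega).$$
This holds for $Y_1=C_1$. As $Y_3$ is long, the case $k=3$ will contradict Claim 3.

Assume the statement for some $k\in\{1,2\}$. Put $b=b_{k+1}$, $b'=b_k$, $s=s_{k+1}$ and $s'=s_k$, and let $[w]$ be the default list of $b'$. We change only the lists of $a,b,b'$, as follows.

| Step | $a$ | $b$ | $b'$ |
|---|---|---|---|
| 1 | $[s,s',b]$ | $[b']$ | $[e]$ |
| 2 | $[s,s',b]$ | $[b',w_{k+1}]$ | $[e]$ |
| 3 | $[s,s',b]$ | $[b',w_{k+1}]$ | $[e,w]$ |
| 4 | $[s,s',b]$ | $[b']$ | $[e,w]$ |
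| 5 | $[s]$ | $[b']$ | $[e,w]$ |

In all these profiles, every acceptable cycle contains $a$. So at most one trading cycle is executed.

1. Agent $a$ trades, since reporting $[b]$ would execute the depth-first cycle $(a,b,b',e,e')$. If he received $h_s$ or $h_{s'}$, truncating his list would execute a long cycle at a focused profile. So he receives $h_b$, and $b$ receives $h_{b'}$.

2. By (S), $b$ keeps $h_{b'}$. Hence $b'$ receives $h_e$.

3. By (S), $b'$ keeps $h_e$. With $a:[s]$ and $b:[w_{k+1}]$, the cycle $C_{k+1}$ would be executed. So $b$ trades with $a:[s]$ and $b:[b',w_{k+1}]$, and there $a$ receives $h_s$. By (S), $a$ receives $h_s$ at step 3 too. The executed cycle thus runs through $\alpha_{k+1}$ to $b$, and it contains $b'$. Hence $b$ receives $h_{b'}$.

4. By (S), $b$ keeps $h_{b'}$. By the induction hypothesis, $b'$ trades with $a:[s']$ and $b':[w]$. So he also trades with $a:[s']$ and $b':[e,w]$, and there $a$ receives $h_{s'}$. Hence $a$ receives $h_s$ or $h_{s'}$ at step 4. The latter would give $h_{b'}$ to the last agent of $\alpha_k$. So $a$ receives $h_s$.

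5. By (S), $a$ keeps $h_s$, so $b'$ trades. If $b'$ received $h_e$, truncating to $[e]$ would contradict Claim 3. So he receives $h_w$, and he keeps it after truncating to $[w]$.

The last profile has the default lists and $a:[s_{k+1}]$, and $Y_{k+1}$ is executed there. This completes the induction and the proof of Theorem 2. ∎
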